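# Prior near-ignorance without false confidence: finite-sample calibration for curved hypotheses in the k-parameter exponential family

Claude

*Autonomous unpublished manuscript*

A single posterior distribution can give high probability to a false nonlinear assertion in most samples. This paper shows that prior near-ignorance removes this defect when the true hypothesis has bounded curvature. We consider $k$-parameter exponential families generated by independent observations that are bounded, Poisson, or normal with known covariance, and the set of all proper priors whose log-density is $c$-Lipschitz. Suppose that $\Lambda$ bounds the curvature of a hypothesis, the size of the non-normal observations and the nonlinearity of the mean map. We prove that if $c\ge C_*k\Lambda$, then the upper posterior probability of the hypothesis is a valid p-value, for every sample size and every level below $1/2$. The constant $C_*$ is absolute, but we do not compute it. In families with finite support and in Poisson log-linear models, one set of priors therefore gives valid intervals for all linear functions of the mean, uniformly over the parameter space. Under i.i.d. sampling these intervals are asymptotically efficient. In the spherical normal model we prove a converse: a closed convex hypothesis can be calibrated for all variances if and only if it is a union of balls of a fixed radius, and the order $k\Lambda$ cannot be improved.

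**Keywords:** Prior ignorance, exponential families, lower and upper probabilities, false confidence, frequentist coverage.

**AMS Subject Classification:** 62F15; 62F25; 62A01.

## 1. Introduction

An analyst with no prior information about a parameter $w\in\mathbb R^k$ would like her posterior probabilities to be reliable in repeated sampling. A true hypothesis should receive probability at most $\alpha$ in at most a fraction $\alpha$ of the samples. A single prior achieves this only in special models [1]. Probability matching priors achieve it asymptotically, and in general a different prior is needed for each function of interest [2].

The main obstacle is nonlinearity. Stein [3] showed that the flat prior, which is exactly calibrated for linear functions of a normal mean, fails badly for its length. The role of curvature is studied in [4, 5]. Balch, Martin and Ferson [6] named the phenomenon *false confidence* and showed that it is a general feature of precise posteriors. Martin [7] related it to the convexity of the true hypothesis.

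Another way to represent lack of information is Walley's *near-ignorance* [8]: a set of priors that is vacuous for the basic inferences but still learns from data. Benavoli and Zaffalon [9] construct such a set for $k$-parameter exponential families from the kernels $\exp(\ell^Tw)$, with $\ell$ in a bounded set. They suggest choosing the size of this set so that tests and credible intervals are calibrated, and they check one choice by simulation for a normal mean. This leaves a basic question. Can one near-ignorance set, fixed before the sample size and the level are known, guarantee calibration? The question is nonlinear even for their main query, the mean of the observations, since the mean is in general a nonlinear function of $w$.

In this paper we give a positive answer for independent bounded, Poisson and known-covariance normal observations. We replace the linear log-densities of [9] by all $c$-Lipschitz ones. This is the multivariate form of Walley's bounded derivative model [10]. Our results concern all levels $\alpha<1/2$.

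- Every hypothesis of bounded curvature is calibrated in finite samples once $c\ge C_*k\Lambda$. Here $\Lambda$ bounds both the curvature and a regularity constant of the model (Theorem 4.4).
- For categorical and Poisson log-linear models, a single $c$ gives valid intervals for all linear functions of the mean, at all sample sizes and parameter values (Corollary 4.6).
- In the spherical normal model, the convex hypotheses that can be calibrated are exactly the unions of balls of a fixed radius. The dependence on dimension and curvature is optimal up to a constant factor (Theorem 5.1).

The conjugate set of [9] does not have the first property (Section 6), so some enlargement is needed.

The closest finite-sample results known to us are of a different kind. For a binomial chance, the imprecise Beta model reproduces the Clopper–Pearson limits [8]. Vlassis and Thomas proved the validity of Gaffke's Dirichlet interval for a nonparametric bounded mean; see [11]. Walley [12] obtains valid inferences from contamination neighbourhoods of a prior, at the price of much wider intervals. Müller and Norets [13] obtain coverage from a prior that depends on the level and on the experiment. Inferential models [14] are valid but are not obtained by updating priors. Likelihood ratio bounds that are sharp up to constant factors are given for logistic regression in [15]. The sources of our tools are credited where the tools are used.

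**Notation** $|\cdot|$ is the Euclidean norm and $\operatorname{cond}$ is the ratio of the extreme eigenvalues. $\Pr_w$ is the sampling probability, and $\underline P,\overline P$ are lower and upper posterior probabilities. $\phi$ and $\bar\Phi$ are the standard normal density and upper tail. $C$ is a positive absolute constant that may change at each occurrence, and $a\asymp b$ means $a/C\le b\le Ca$. For a convex function $F$ we write $F_w(h)=F(w+h)-F(w)-h^T\nabla F(w)$. Hypotheses are Borel sets.

## 2. Prior Near-Ignorance and Calibration

In [9] a model of ignorance is required to satisfy (A1) translation invariance, (A2) prior ignorance about the components of the mean, (A3) learning and (A4) convergence. We study the following set.

**Definition 2.1.** For $c>0$, $\mathscr M_c$ is the set of positive probability densities $\pi$ on $\mathbb R^k$ such that $|\ln\pi(w)-\ln\pi(w')|\le c|w-w'|$ for all $w,w'$.

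The kernels of [9] with $|\ell|\le c$ are limits of its members. Indeed, for $\ell\ne0$, the function $\exp(-|\ell|\,|w-t\ell|)$ divided by its value at $0$ tends to $\exp(\ell^Tw)$ as $t\to\infty$.

Given data $S$, $\overline P(H|S)$ is the supremum of the posterior probabilities of $H$ over $\mathscr M_c$. We add a fifth property.

**Definition 2.2.** $\mathscr M_c$ is *calibrated for $H$ at $w_0\in H$* if
$$\Pr_{w_0}\big(\overline P(H|S)\le\alpha\big)\le\alpha\qquad\text{for all }0<\alpha<1/2. \tag{1}$$
It is *calibrated for $H$* if this holds at every $w_0\in H$.

Equivalently, the false assertion $H^c$ reaches lower probability $1-\alpha$ with frequency at most $\alpha$. We will bound the probability of a closed set containing the event in (1), so measurability is not an issue.

## 3. Exponential Families

Let $Y_1,\dots,Y_n\in\mathbb R^k$ be independent, with laws proportional to $\exp(w^Ty)\nu_i(dy)$ for $w\in\mathbb R^k$. Throughout the paper, each $Y_i$ is one of the following:

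- a vector whose support has diameter at most $D$;
- a Poisson count times a fixed vector of length at most $D$;
- a normal vector with known covariance.

The sufficient statistic is $S=\sum_iY_i$ and the likelihood is $\exp(w^TS-B(w))$. The mean of $S$ is $\nabla B(w)$. We assume that its covariance $I(w)=\nabla^2B(w)$ is positive definite. In the i.i.d. case we write $B=nb$.

Following the generalized self-concordance of Bach [16], call a convex $F$ *$K$-concordant* if $|\nabla^3F[u,h,h]|\le K|u|\,\nabla^2F[h,h]$ everywhere. By integration,
$$\nabla^2F(w)\preceq e^{K|w-w'|}\nabla^2F(w'),\qquad F_w(h)\le e^{K|w-w'|}F_{w'}(h). \tag{2}$$
Third derivatives of $B$ are sums of third cumulants, so $B$ is $D$-concordant.

The next lemma gives (A1)–(A4) for $\mathscr M_c$.

**Lemma 3.1.** *Consider i.i.d. sampling. The set $\mathscr M_c$ is translation invariant, and it is vacuous for every bounded continuous monotone function of $\partial b/\partial w_i$. Almost surely, its posteriors are uniformly within total variation distance $O(n^{-1/2})$ of the flat-prior posterior.*

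*Proof.* Invariance is clear. As $w_i\to\pm\infty$, $\partial b/\partial w_i$ tends to the ends of its range, so translating one prior gives vacuity.

The maximum likelihood estimate $\hat w$ converges almost surely. Hence $nb_{\hat w}(h)$ is of order $n|h|^2$ for $|h|\le1$, and at least of order $n|h|$ beyond. The flat-prior posterior expectation of $e^{c|w-\hat w|}$ is therefore $1+O(n^{-1/2})$. The last claim follows, because $\pi(w)/\pi(\hat w)$ lies between $e^{-c|w-\hat w|}$ and $e^{c|w-\hat w|}$. □

We now measure the nonlinearity of the model and of a hypothesis. Fix $w_0$, write $I=I(w_0)$, and put
$$\mathcal E(h)=\nabla B(w_0+h)-\nabla B(w_0)-Ih,\qquad J_t=I+t\,\mathrm{Id}.$$
Taylor's formula and (2) give
$$|\mathcal E(h)|\le De^{D|h|}\,h^TIh. \tag{3}$$

**Definition 3.2.** Let $\Lambda>0$. The model is *$\Lambda$-regular at $w_0$* if $D\le\Lambda$ and
$$|I^{-1}\mathcal E(h)|\le\Lambda e^{\Lambda|h|}|h|^2\quad\text{for all }h. \tag{4}$$
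A hypothesis $H$ has *curvature at most $\Lambda$ at $w_0$* if for every $t>0$ there is a unit vector $d$ such that
$$H\supseteq\{w_0+h:\ d^TJ_th+\Lambda e^{\Lambda|h|}\,h^TJ_th\le0\}. \tag{5}$$

Condition (5) is an interior ball condition, imposed in the metrics that lie between the Fisher and the Euclidean one. Both conditions become weaker as $\Lambda$ grows. Under i.i.d. sampling, *neither depends on $n$*.

**Lemma 3.3.**

*(a) The model is $\Lambda$-regular at $w_0$ whenever $\Lambda\ge D\operatorname{cond}I(w_0)$.*

*(b) Suppose that each $Y_i$ has finite support or is of Poisson type. Let $\mathscr Z$ be a finite set containing all Poisson vectors and all differences of points within each finite support. Then the model is $\Lambda$-regular at every $w_0$, with $\Lambda$ depending only on $\mathscr Z$.*

*(c) A model of $k$ independent binomial or Poisson counts, each with its own natural parameter, is $1$-regular at every $w_0$.*

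*Proof.* Part (a) follows from (3), and part (c) from (3) applied to each coordinate.

For (b), take $D=\max_{z\in\mathscr Z}|z|$. Let $Y'$ be an independent copy of a finitely supported observation $Y$, and let $f$ be its likelihood ratio of $w_0+h$ to $w_0$. Its contributions to $I$ and to $\mathcal E(h)$ are
$$\tfrac12E[(Y-Y')(Y-Y')^T],\qquad \tfrac12E\big[(Y-Y')\{f(Y)-f(Y')-h^T(Y-Y')\}\big].$$
A Poisson term with mean count $\lambda$ and vector $z$ contributes $\lambda zz^T$ and $\lambda z(e^{z^Th}-1-z^Th)$. Since $|\ln f|\le D|h|$, we obtain
$$I=\sum_j q_jz_jz_j^T,\qquad \mathcal E(h)=\sum_j q_jz_jg_j,$$
with $q_j>0$, $z_j\in\mathscr Z$ and $|g_j|\le D^2|h|^2e^{D|h|}$.

Thus $I^{-1}\mathcal E(h)$ is a weighted least squares solution of the equations $z_j^T\beta=g_j$. Such a solution is a convex combination of the solutions of the nonsingular $k\times k$ subsystems [17]. The set $\mathscr Z$ gives only finitely many such matrices. □

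**Lemma 3.4.** *In each of the following cases $H$ has curvature at most $\Lambda$ at $w_0$.*

*(a) The point $w_0$ lies in a closed ball of radius $\rho$ contained in $H$, and $\Lambda=\operatorname{cond}I(w_0)/\rho$.*

*(b) $H=\{w:g^T\nabla B(w)\le g^T\nabla B(w_0)\}$ with $g\neq0$, and the model is $\Lambda$-regular at $w_0$.*

*(c) $I(w_0)$ is diagonal and $H=\{\psi\le\psi(w_0)\}$, where $\psi$ is $C^2$, $\nabla\psi(w_0)\ne0$, and $\sum_i|\partial_i\partial_j\psi|\le\Lambda|\partial_j\psi|$ everywhere for each $j$.*

*Proof.* In each case we choose a normal vector $a$ and take $d=J_t^{-1}a/|J_t^{-1}a|$.

(a) The point $w_0$ lies on the boundary of a ball of radius $\rho/2$ inside $H$. This ball is $\{a^Th+|h|^2/\rho\le0\}$ with $|a|=1$. It remains to note that $|J_t^{-1}a|\,h^TJ_th\ge|h|^2/\operatorname{cond}I$.

(b) Take $a=Ig$. The increment of $g^T\nabla B$ equals
$$|J_t^{-1}a|\ d^T\{J_th+\mathcal E(h)+tI^{-1}\mathcal E(h)\}.$$
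Now apply (3) and (4).

(c) Take $a=\nabla\psi(w_0)$. We have $|\partial_j\psi(w_0+h)|\le e^{\Lambda|h|}|a_j|$ and $|\nabla^2\psi[h,h]|\le\Lambda\sum_j|\partial_j\psi|h_j^2$. So the Taylor remainder is at most $\Lambda e^{\Lambda|h|}\sum_j|a_j|h_j^2$. Since $J_t$ is diagonal, $\sum_j|a_j|h_j^2\le|J_t^{-1}a|\,h^TJ_th$. □

## 4. Calibration for k-Parameter Exponential Families

We begin with two univariate lemmas. They compare a distribution function with the normal tail of a signed likelihood root by differentiating in the parameter, as in [18, 19].

Let $\varphi$ be a function on $\mathbb R$ with $\varphi''>0$. For $\sigma=\varphi'(\hat z)$ define
$$r(\sigma,z)=\operatorname{sign}(\hat z-z)\sqrt{2\varphi_{\hat z}(z-\hat z)}.$$
Then $\partial_\sigma r=(\hat z-z)/r$ and $\partial_zr=-(\sigma-\varphi'(z))/r$. If $1/A\le\varphi''\le A$ between $z$ and $\hat z$, it follows that
$$r/(\hat z-z),\quad\partial_\sigma r,\quad-\partial_zr\ \in\ [A^{-1/2},A^{1/2}]. \tag{6}$$

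**Lemma 4.1.** *Let $\varphi$ be $K$-concordant and $g$ be $K'$-Lipschitz. Let $Q$ be a probability with density proportional to $\exp(\sigma'z-\varphi(z)+g(z))$. If $\sigma\ge\sigma'+K+K'$, then $Q(-\infty,z]\ge\bar\Phi(r(\sigma,z))$. If $\sigma\le\sigma'-K-K'$, the reverse inequality holds.*

*Proof.* The map $z\mapsto\bar\Phi(r(\sigma,z))$ is a distribution function with density proportional to $e^{\sigma z-\varphi(z)}|\partial_zr|$. Put $f(z)=\varphi_{\hat z}(z-\hat z)$. Then
$$\partial_z\ln|\partial_zr|=\frac{2ff''-f'^2}{2ff'}.$$
Numerator and denominator vanish at $\hat z$, and their derivatives satisfy $|2ff'''|\le K(2ff')'$. So the ratio is at most $K$ in absolute value. The two densities therefore have a monotone ratio, which gives both claims. □

**Lemma 4.2.** *Let $W$ be a scalar sum of the kind described in Section 3, with $D\le1$, mean zero and $\varphi(z)=\ln Ee^{zW}$. If $\tau t-\varphi(\tau)\ge x^2/2$ for some $\tau,x>0$, then $\Pr(W>t+2)\le\bar\Phi(x)$.*

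*Proof.* Poisson and normal terms are limits of sums of bounded terms, both in law and in cumulant function. So assume that the summands are bounded. We have $t>0$, and we may assume that $T=t+2$ is below the essential supremum of $W$. Then $z\mapsto\Pr_z(W>T)$ is a distribution function.

Let $Y_i'$ be an independent copy of $Y_i$. As in the zero-bias construction [20], the density of this distribution is
$$\operatorname{Cov}_z(W,1_{W>T})=\sum_iE_z\big[(Y_i-Y_i')\,1\{W-Y_i+Y_i'\le T<W\}\big].$$
After division by $e^{zT-\varphi(z)}$, this is a positive mixture of functions $e^{z\zeta}/Ee^{zY_i}$, where $\zeta=Y_i'+W-T$ lies between $Y_i'$ and $Y_i$. Its logarithm is therefore $1$-Lipschitz. Lemma 4.1 gives $\Pr_0(W>T)\le\bar\Phi(r(t,0))\le\bar\Phi(x)$. □

We also need a concentration inequality of Esseen–Halász type [21].

**Lemma 4.3.** *If $D\le1$ and $\kappa\ge k$, then for all $s$ and $w$,*
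$$\Pr_w(|S-s|^2\le k\kappa)\le C^k\det(\mathrm{Id}+I(w)/\kappa)^{-1/2}.$$

*Proof.* The characteristic function of $S$ is bounded in modulus by $e^{-\delta(t)^2}$. Here $\delta(t)^2$ is a sum of terms $\frac12E[1-\cos t^T(Y_i-Y_i')]$, $\lambda(1-\cos t^Tz)$ and $\frac12\operatorname{Var}(t^TY_i)$, for the three types of observation. The function $\delta$ is even and subadditive, and $\delta(t)^2\ge t^TI(w)t/3$ for $|t|\le1$.

The probability in the statement is at most
$$e^{k/2}E_we^{-|S-s|^2/(2\kappa)}\le e^{k/2}Ee^{-\delta(T)^2},\qquad T\sim N(0,\mathrm{Id}/\kappa).$$
Tile $\mathbb R^k$ by cubes of side $\kappa^{-1/2}$. If $t_0$ minimizes $\delta$ on a cube, then $\delta(t)\ge\delta(t-t_0)/2$ there. Hence on that cube
$$12\,\delta(t)^2\ge(t-t_0)^T(I(w)+\kappa\mathrm{Id})(t-t_0)-k.$$
The integral of $e^{-\delta^2}$ over each cube is thus at most $C^k\det(I(w)+\kappa\mathrm{Id})^{-1/2}$. The suprema of the density of $T$ over the cubes sum to at most $C^k\kappa^{k/2}$. □

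We can now state the main result.

**Theorem 4.4.** *There is an absolute constant $C_*$ with the following property. Suppose that a model of Section 3 is $\Lambda$-regular at $w_0$, and that $H$ has curvature at most $\Lambda$ at $w_0$. If $c\ge C_*k\Lambda$, then $\mathscr M_c$ is calibrated for $H$ at $w_0$.*

The proof splits the rejection region into a half-space and a remainder. Tilting the prior makes the half-space less probable than $\alpha$. The remainder requires an atypical estimate of the nuisance parameters, and its probability is smaller than the amount saved. Each error must be bounded in proportion to this saving, which can be tiny when $H$ concerns a well-determined direction and other directions are poorly determined.

*Proof.* **Step 0: normalization.** Replace $w$ by $\Lambda(w-w_0)$ and $S$ by $(S-\nabla B(w_0))/\Lambda$. We may thus assume $\Lambda=1$, $w_0=0$, $B(0)=0$ and $\nabla B(0)=0$. Write $\alpha=\bar\Phi(x)$ with $x>0$, so that $\alpha\asymp e^{-x^2/2}/(1+x)$.

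We will fix a large integer $M$, and then a number $L$ that is large in terms of $M$. Both are absolute, and the constants $C$ depend on neither. Put
$$\kappa=L^2k,\qquad R=Lk,\qquad\omega(w)=\sqrt{1+|w|^2}-1,\qquad F=B+\kappa\omega.$$
Note that $\omega(w)\ge\frac13\min(|w|^2,|w|)$. With $p=\sqrt{1+|w|^2}$ we have $p^{-3}\mathrm{Id}\preceq\nabla^2\omega\preceq p^{-1}\mathrm{Id}$ and
$$\nabla^3\omega[u,h,h]=-p^{-2}\{(w^Tu)\nabla^2\omega[h,h]+2(w^Th)\nabla^2\omega[u,h]\}.$$
Hence $\omega$ and $F$ are $3$-concordant.

Let $J=\nabla^2F(0)=J_\kappa$, and take $d$ from (5) with $t=\kappa$. Choose a $J$-orthonormal basis of the parameter space whose first vector is a positive multiple of $d$. Let $\varepsilon\le\kappa^{-1/2}$ be the Euclidean length of that vector. Use the dual basis for the data.

From now on, coordinates such as $h=(h_1,h_\perp)$, volumes and the norm $\|\cdot\|$ refer to these bases, while $|\cdot|$ keeps its original meaning. For a parameter vector $h$ and a data vector $\ell$,
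$$|h|\le\|h\|/\sqrt\kappa,\qquad\|\ell\|\le|\ell|/\sqrt\kappa,\qquad H\supseteq\{h:h_1\le-\varepsilon e^{|h|}\|h\|^2\}. \tag{7}$$
By (2) and convexity,
$$e^{-3|w|}\|h\|^2\le\nabla^2F(w)[h,h]\le e^{3|w|}\|h\|^2,\qquad F(h)\ge C^{-1}\min(\|h\|^2,\sqrt k\|h\|). \tag{8}$$

The range $\mathscr S$ of $\nabla F$ is open and convex. It contains every $s$ at distance less than $\kappa$ from the support of $S$, because $\theta^Ts-F(\theta)$ then tends to $-\infty$ as $|\theta|\to\infty$. For $s\in\mathscr S$, let $w=w(s)$ solve $\nabla F(w)=s$. Put $F^*(s)=w^Ts-F(w)$, so that $\nabla F^*=w$. Let $\xi$ be the $\|\cdot\|$-distance from $s$ to the ray $\{(t,0):t\ge0\}$.

By (8), the numbers $\|s\|$, $\|w\|$ and $\sqrt{2F^*(s)}$ agree within factors $e^{C|w|}$. The matrices $J^{-1}I$ and $\kappa J^{-1}$ are Euclidean contractions, and $|\nabla\omega(w)-w|\le|w|^2$. So (4) and (7) give
$$|J^{-1}s-w|\le2|w|^2e^{|w|},\qquad\varepsilon|s_1|\le|J^{-1}s|+\xi/\sqrt\kappa. \tag{9}$$

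For $|\ell|<\kappa$, the prior proportional to $\exp(\ell^T\theta-\kappa\omega(\theta)-18|\theta|)$ belongs to $\mathscr M_{3\kappa}$. Its posterior is $Q_{S+\ell}$, where
$$Q_s(d\theta)\propto\exp(\theta^Ts-F(\theta)-18|\theta|)\,d\theta.$$
Let $\mathscr A=\{s\in\mathscr S:Q_s(H)\le\alpha\}$. Let $\mathscr R$ be the closed set of support points $s$ such that $s+\ell\in\mathscr A$ for all $|\ell|<\kappa$. It suffices to prove $\Pr_0(S\in\mathscr R)\le\alpha$, which gives the theorem with $C_*=3L^2$.

**Step 1: the sampling distribution.** Define the excess
$$X(s)=F^*(s)-x^2/2+\kappa\omega(w)/2.$$
For closed $\mathscr E\subseteq\mathscr R$, let $\mathscr E^R\subseteq\mathscr A$ be its closed Euclidean $R$-neighbourhood. We claim that
$$\Pr_0(S\in\mathscr E)\le C^ke^{-x^2/2}\int_{\mathscr E^R}e^{-X(s)}\,ds. \tag{10}$$
Change measure to $\Pr_w$ and apply Lemma 4.3 and (2). Since $R^2=k\kappa$, this gives
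$$\Pr_0(|S-s|\le R)\le C^ke^{-F^*(s)-\kappa\omega(w)+(R+k)|w|}\,\kappa^{k/2}(\det J)^{-1/2}.$$
In our coordinates a Euclidean $R$-ball has volume at least $\kappa^{k/2}(\det J)^{-1/2}$. Also $(R+k)|w|\le\kappa\omega(w)/2+Ck$. Integrating over $s\in\mathscr E^R$ proves (10).

**Step 2: a rough description of $\mathscr A$.** For $N\ge1$ let $\mathscr A_N=\{s\in\mathscr A:X(s)\le Nk\}$. The letter $G$ denotes a quantity of the form $CN^Ce^{CN/L}$, which may change at each occurrence. We show that on $\mathscr A_N$,
$$|w|\le CN/L,\qquad\xi\le G\sqrt k,\qquad|F^*(s)-x^2/2|\le CNk. \tag{11}$$

By (9), $T=C_0e^{2|w|}(1+\xi/\sqrt k)$ is at least $1+\varepsilon|s_1|$ for a suitable absolute $C_0$. Put $\lambda=\sqrt{k/T}$. Let $\tau=13\varepsilon\lambda^2$ if $s_1\ge0$, and $\tau=\sqrt k$ otherwise. Consider the points $\theta$ with
$$\tau\le-\theta_1\le\tau+\frac1{1+|s_1|},\qquad\Big\|\theta_\perp-\lambda\frac{s_\perp}{\|s_\perp\|}\Big\|\le\frac\lambda2.$$
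(Use any unit vector if $s_\perp=0$, and omit the second condition if $k=1$.)

These points satisfy $\|\theta\|\le3\sqrt k$, so $F(\theta)+18|\theta|\le Ck$. They lie in $H$ by (7), and they satisfy $\theta^Ts\ge\lambda\xi/2-Ck$. Their volume is at least $T^{-k/2}/(1+|s_1|)$.

Next, $F_w(h)\ge F(e^{-3|w|}h)$. By (8), the normalizing constant of $Q_s$ is therefore at most $\exp(F^*(s)+Ck(1+|w|))$.

Put $q=(1+\xi/\sqrt k)/\sqrt T$. Then $\lambda\xi\ge k(q-1)$ and $\sqrt T=C_0e^{2|w|}q$. Combining these bounds gives
$$Q_s(H)\ge\frac{\exp\{-F^*(s)+kq/4-Ck(1+|w|)\}}{1+|s_1|}.$$
On $\mathscr A_N$ we have $Q_s(H)\le\alpha$ and $1+|s_1|\le e^{C|w|}(1+x)(1+\sqrt{2Nk})$. Hence
$$F^*(s)-x^2/2\ge kq/4-Ck(N+|w|).$$
Together with $X\le Nk$, this yields $q+L^2\omega(w)\le CN$ for large $L$. All of (11) follows.

Call $x$ *large* if $x\ge G'\sqrt k$, where $G'$ is a sufficiently large quantity of the form $G$. For large $x$ and $s\in\mathscr A_N$ we have $\|s\|,\|w\|\le Gx$, and
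$$w_1s_1\ge F^*(s)-\|w\|\xi\ge x^2/8.$$
So $|s_1|\ge x/G>\xi$, which forces $s_1>0$. Thus
$$w_1\ge x/G,\qquad\|w\|\le Gx\qquad\text{for large }x. \tag{12}$$

Every section of $\mathscr A_N$ with $s_\perp$ fixed has length at most $Gk/(1+x)$. For large $x$ this follows from (11), (12) and $\partial F^*/\partial s_1=w_1$. Otherwise it follows from $|s_1|\le G\sqrt k$. The possible values of $s_\perp$ lie in a ball of radius $G\sqrt k$, whose volume is at most $G^k$. Therefore
$$\operatorname{vol}(\mathscr A_N)\le G^k/(1+x). \tag{13}$$

For large $M$ and $L$ we have $\sum_{N>M}e^{-(N-1)k}G^k\le e^{-M/2}$. So (10) has the following consequence. If $\mathscr E^R\cap\mathscr A_M=\emptyset$, and $\operatorname{vol}(\mathscr E^R\cap\mathscr A_N)\le G^k\mu$ for all integers $N>M$, then
$$\Pr_0(S\in\mathscr E)\le e^{-M/2}e^{-x^2/2}\mu. \tag{14}$$

**Step 3: extreme levels, and the choice of a direction.** If $\mathscr A_M$ contains a point, then (9) and (11) give
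$$\varepsilon x\le CM^C\varepsilon(|s_1|+\sqrt k)\le CM^C/L.$$
So $\mathscr A_M$ is empty when $\varepsilon x\ge L^{-1/2}$. In that case (13) and (14), with $\mathscr E=\mathscr R$, prove the theorem. Assume from now on that
$$\gamma:=\varepsilon(1+x)\le2L^{-1/2}.$$

Follow the ray $s=(t,0)$ from $t=0$. By (9) and continuity, it stays in $\mathscr S$ with $\varepsilon t/2\le|w(s)|\le2\varepsilon t$ as long as $\varepsilon t\le1/20$. On this segment $F^*\asymp t^2$, so it contains a point $s^*$ with $F^*(s^*)=x^2/2$. Define
$$u=w(s^*)/x,\qquad\sigma^*=u^Ts^*,\qquad y(s)=u^T(s-s^*).$$
By (8), $\|u\|\asymp u_1\asymp1$, $|u|\asymp\varepsilon$ and $\sigma^*\asymp x$.

**Step 4: the posterior on one line.** Fix $s$ with $y=y(s)\le0$. For $v$ with $v_1=0$, let $Q_s(H|v)$ be the conditional probability of $H$ on the line $\{v+zu:z\in\mathbb R\}$. Put
$$m=e^{3|v|},\qquad\Gamma=m^3(1+\|v\|^2).$$
Call the line *good* if $\varepsilon m^3(1+x+|y|+\|v\|)\le\beta$, where $\beta$ is a small absolute constant. We claim that on a good line, for an absolute $C_1$,
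$$Q_s(H|v)/\alpha\ge1-C\gamma\Gamma, \tag{15}$$
$$Q_s(H|v)/\alpha\ge1+\min\Big(\frac{(1+x)|y|}{Cm},\frac12\Big)\quad\text{if }|y|\ge C_1\varepsilon\Gamma. \tag{16}$$

Let $\varphi(z)=F(v+zu)$. It is $C\varepsilon$-concordant, and $1/(Cm)\le\varphi''\le Cm$ for $|z|\le1/\varepsilon$. We have
$$\varphi(z)-\varphi(0)=F(zu)+v^T\nabla F(zu)+\{F_{zu}(v)-F(v)\}.$$
For $0\le z\le1/\varepsilon$ we bound the three terms, using (2), (8) and $v^T\nabla F(xu)=v^Ts^*=0$:
$$F(zu)\ge z\sigma^*-x^2/2+(z-x)^2/C,$$
$$v^T\nabla F(zu)=z\int_0^1\{\nabla^2F(tzu)-\nabla^2F(txu)\}[u,v]\,dt\ge-Cz\varepsilon|z-x|\,\|v\|,$$
$$F_{zu}(v)-F(v)\ge-Cz\varepsilon m\|v\|^2.$$
Complete the square in $|z-x|$ and use $z\varepsilon\le1$. This gives
$$\varphi(z)-\varphi(0)\ge z\sigma_0-x^2/2,\qquad\sigma_0=\sigma^*-C\varepsilon m\|v\|^2. \tag{17}$$

By (7), $H$ contains the segment $-z_1\le z\le-z_0$ of the line, where $z_0=C\varepsilon m\|v\|^2$ and $z_1=1/(C\varepsilon m)$. Goodness gives $z_0\le z_1$. Every slope $\sigma$ used below satisfies
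$$|\sigma-\varphi'(0)|\le Cm(1+x+|y|+\|v\|).$$
By goodness, it equals $\varphi'(\hat z)$ for some $|\hat z|\le z_1/2$. So (6) applies with $A=Cm$, and (17) gives $r(\sigma_0,0)\le x$.

Lemma 4.1 now gives $Q_s(H|v)\ge\bar\Phi(r_0)-\bar\Phi(r_1)$, where by (6)
$$r_0=r(\sigma^*+y+C\varepsilon,-z_0)\le x-\frac{|y|}{Cm}+\frac{C\varepsilon\Gamma}{m},$$
$$r_1=r(\sigma^*+y-C\varepsilon,-z_1)\ge\frac1{C\varepsilon m^2}\ge2x.$$
In particular $\bar\Phi(r_1)\le\alpha e^{-3r_1^2/8}\le C\alpha\varepsilon m^2$. Since $\phi(x)\asymp(1+x)\alpha$ and $\alpha<1/2$, for $t\ge0$ we have
$$\bar\Phi(x+t)/\alpha\ge1-C(1+x)t,\qquad\bar\Phi(x-t)/\alpha\ge1+\min\{(1+x)t/C,\ 3/4\}.$$
These bounds give (15). They also give (16) when $C_1$ is large and $\beta$ is small.

**Step 5: averaging over the lines.** Let $s\in\mathscr A_N$ with $y<0$. First we check that $|y|\le G\sqrt k$. This is clear if $x$ is not large. If $x$ is large, convexity gives $F^*(s^*)\ge F^*(s)+w^T(s^*-s)$. Then $w_1(s_1^*-s_1)\le CNk+\|w\|\xi$, and (12) gives the claim. It follows that
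$$\|w-xu\|\le G\|s-s^*\|\le G\sqrt k. \tag{18}$$

Write $\theta=w+h$. Let $Q^0$ have density proportional to $e^{-F_w(h)}$, with expectation $E^0$. Since $F_w(2h)\ge2F_w(h)$, we have $E^0e^{F_w/2}\le2^k$. By (2) and (8), $\|h\|^2\le G(F_w+F_w^2/k)$. Hence $E^0\|h\|^2\le Gk$.

Put $Z=1/E^0e^{-18|\theta|}$. Then
$$1\le Z\le\min(e^{G/L},G^k). \tag{19}$$
The first upper bound is Jensen's inequality. For the second, the density of $Q^0$ decreases along rays from $h=0$. Shrinking a ball of radius $G\sqrt k$ that holds half the mass shows that $Q^0(\|h\|\le\sqrt k)\ge G^{-k}$.

Let $\Psi=e^{18|\theta|}(k+\|h\|^2)$, and let $\Theta$ be its mean under $Q_s$. Then $k\le\Theta\le GZk$.

The line through $\theta$ has $v=\theta-(\theta_1/u_1)u$. By (18),
$$\|v\|\le G\sqrt k+C\|h\|,\qquad|v|\le|\theta|+C\varepsilon|\theta_1|,\qquad|\theta_1|\le G(x+\sqrt k)+\|h\|.$$
Put $\gamma_1=\gamma+\varepsilon\sqrt k$, so that $\gamma_1^2\le\min(9/L,\,4k\gamma)$.

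Suppose that $G\gamma_1^2\Psi/k\le1$ for a suitable $G$. The last display then shows that $\varepsilon|\theta_1|\le1$, that the line is good, that $\Gamma\le G\Psi$, and that $m\le C\sqrt{\Psi/k}$. If the supposition fails, then $G\gamma\Psi\ge1$. So, by (15), for every $\theta$,
$$Q_s(H|v)/\alpha\ge1-G\gamma\Psi. \tag{20}$$

Now assume that $GZ\gamma_1^2\le1$ and $|y|\ge GZ^2k\varepsilon$, for a sufficiently large $G$. The event $\{\Psi\le10\Theta\}$ has $Q_s$-probability at least $0.9$, and (16) holds on it. On its complement use (20) or nonnegativity. We obtain
$$\frac{Q_s(H)}\alpha\ge1+0.9\min\Big(\frac{(1+x)|y|}{C\sqrt{\Theta/k}},\frac12\Big)-\min(G\gamma\Theta,\ 0.1)>1.$$
This contradicts $s\in\mathscr A$. In view of (19), we have proved two facts.

- **(i)** If $N$ is bounded in terms of $M$ and $L$ is large, then $y\ge-CN^Ck\varepsilon$ on $\mathscr A_N$.
- **(ii)** For every $N$, either $\gamma\ge G^{-k}$, or $y\ge-G^k\varepsilon$ on $\mathscr A_N$.

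**Step 6: conclusion.** Let $\mathscr E=\mathscr R\cap\{y\le R|u|\}$. Suppose that $s\in\mathscr E^R\cap\mathscr A_M$, and put $s'=s-3Ru/|u|$ in the original coordinates. Since $4R<\kappa$, we have $s'\in\mathscr A$. Moreover,
$$y(s')\le-R|u|\le-Lk\varepsilon/C.$$
As $\|s'-s\|\le3\sqrt k$, (8) gives $|w(\cdot)|\le CM/L$ along the segment from $s$ to $s'$. Thus $F^*(s')\le F^*(s)+CMk$ and $\kappa\omega(w(s'))\le CM^2k$. So $s'\in\mathscr A_{CM^2}$, which contradicts (i) for large $L$. Hence $\mathscr E^R\cap\mathscr A_M=\emptyset$.

Put $\mu=\min\{R\varepsilon,1/(1+x)\}$. We claim that $\operatorname{vol}(\mathscr E^R\cap\mathscr A_N)\le G^k\mu$. The bound $G^k/(1+x)$ is (13). If $\gamma\ge G^{-k}$, it implies the bound $G^k\varepsilon$. Otherwise (ii) gives $-G^k\varepsilon\le y\le2R|u|$ on this set, so its sections have length at most $G^kR\varepsilon$. This proves the claim, and (14) gives
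$$\Pr_0(S\in\mathscr E)\le e^{-M/2}e^{-x^2/2}\mu. \tag{21}$$

It remains to bound the probability of the half-space. Let $\eta=R|u|/C_2$ and $z=x+\eta$. Since $\eta|u|\le C/L$, a large absolute $C_2$ gives
$$z(\sigma^*+R|u|/2)-B(zu)\ge x^2/2-C\eta^2+zR|u|/2\ge(x+\eta)^2/2.$$
Apply Lemma 4.2 to $u^TS/|u|$, using $R/2\ge2$. We get
$$\Pr_0\big(y(S)>R|u|\big)\le\bar\Phi(x+\eta)\le\alpha-C^{-1}e^{-x^2/2}\mu. \tag{22}$$
For large $M$, the sum of (21) and (22) is at most $\alpha$. □

### 4.1 *Robust Credible Intervals*

For a real Borel function $\psi$, the robust equal-tailed interval $\mathscr I_\alpha$ is the closure of
$$\{t:\ \overline P(\psi\le t|S)>\alpha,\ \ \overline P(\psi\ge t|S)>\alpha\}.$$
Its lower posterior probability is at least $1-2\alpha$.

**Corollary 4.5.** *Let $0<\alpha<1/2$ and $c\ge C_*k\Lambda$. Suppose that the model is $\Lambda$-regular at $w_0$, and that both $\{\psi\le\psi(w_0)\}$ and $\{\psi\ge\psi(w_0)\}$ have curvature at most $\Lambda$ there. Then*
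$$\Pr_{w_0}(\psi(w_0)\in\mathscr I_\alpha)\ge1-2\alpha.$$
*Suppose also that sampling is i.i.d., $c$ is fixed, and $\psi$ is $C^1$ with $a=\nabla\psi(w_0)\ne0$. Then the endpoints of $\mathscr I_\alpha$ are*
$$\psi(\hat w)\pm\bar\Phi^{-1}(\alpha)\sqrt{a^TI(w_0)^{-1}a}+o_P(n^{-1/2}).$$

*Proof.* Apply Theorem 4.4 to the two hypotheses. The second claim follows from Lemma 3.1, the Bernstein–von Mises theorem and the delta method. □

For example, Lemmas 3.3(c) and 3.4(c) cover the reliability $\psi$ of any nonconstant monotone system of $k$ independent components tested in binomial trials. Here $\partial_j\psi$ is $p_j(1-p_j)$ times the probability that component $j$ is pivotal. Hence $|\partial_i\partial_j\psi|\le\partial_j\psi$, and we may take $\Lambda=k$ at every $w_0$.

### 4.2 *Categorical and Count Data*

**Corollary 4.6.** *Under the assumptions of Lemma 3.3(b) there is a $c$, depending only on $\mathscr Z$, with the following property. For every $n$, $w_0$, $g\ne0$ and $0<\alpha<1/2$, the interval $\mathscr I_\alpha$ for $g^T\nabla B(w)$ has coverage at least $1-2\alpha$. For $k$ independent binomial or Poisson counts, $c=C_*k$ suffices.*

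*Proof.* Combine Lemma 3.3, Lemma 3.4(b) for $\pm g$, and Corollary 4.5. □

These functions include the queries for which prior ignorance is imposed in [9]. Examples are differences of proportions, weighted sums of Poisson rates and the margins fitted by a log-linear model. No lower bound on the expected counts is needed.

### 4.3 *Smooth Bounded Hypotheses*

**Corollary 4.7.** *Consider i.i.d. sampling from a family of Section 3. Let $H$ be a compact union of closed balls of radius $\rho$, for instance the closure of a bounded $C^2$ domain. Then $\mathscr M_c$ is calibrated for $H$, for every $n$, provided that*
$$c\ge C_*k\,\max(D,1/\rho)\,\max_{w\in H}\operatorname{cond}\nabla^2b(w).$$

*Proof.* Combine Lemma 3.3(a), Lemma 3.4(a) and Theorem 4.4. □

## 5. Multivariate Normal with Known Variance

We now show that both the curvature condition and the factor $k$ are needed. Let $X\sim N(w,\sigma^2\mathrm{Id})$.

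Let $c^*(H)$ be the infimum of the values of $c$ for which $\mathscr M_c$ is calibrated for $H$ for every $\sigma>0$. Let $\rho(H)$ be the supremum of the radii $\rho$ such that $H$ is a union of closed balls of radius $\rho$. If there are no such values, put $c^*(H)=\infty$ and $\rho(H)=0$, respectively.

**Theorem 5.1.** *For every nonempty closed convex $H\ne\mathbb R^k$,*
$$\frac1{C\rho(H)}\le c^*(H)\le\frac{C_*k}{\rho(H)}.$$
*In particular, $c^*(H)<\infty$ if and only if $\rho(H)>0$. If $H$ is a ball of radius $\rho$, then also*
$$c^*(H)\ge\frac{k-1}{2\sqrt\pi\,\rho}.$$

*Proof.* Here $D=0$ and $\mathcal E=0$, so the upper bound follows from Theorem 4.4 and Lemma 3.4(a).

Suppose that $\mathscr M_c$ is calibrated for $H$. Place the true parameter at a boundary point, taken as the origin, with $H\subseteq\{w_1\le0\}$. Let $Q=N(X,\sigma^2\mathrm{Id})$ be the flat-prior posterior, and let $W$ have law $Q$ given $X$.

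By the Gaussian logarithmic Sobolev inequality, every posterior from $\mathscr M_c$ has relative entropy at most $c^2\sigma^2/2$ with respect to $Q$. Pinsker's inequality then gives
$$\overline P(H|X)\le U-Q(w_1\le0,\ w\notin H)+c\sigma/2,\qquad U=Q(w_1\le0).$$
The variable $U$ is uniform, and $U\le1/2$ exactly when $X_1\ge0$. Integrating (1) over $\alpha$ gives $E\min(\overline P,\frac12)\ge E\min(U,\frac12)$. Therefore
$$\Pr(X_1\ge0,\ W_1\le0,\ W\notin H)\le c\sigma/2. \tag{23}$$

Let $z\notin H$ with $z_1<0$, and take $\sigma=|z|$. Some half-space with $z$ on its boundary is disjoint from $H$. Project onto a plane that contains its normal and the first axis. If $k=1$, first add an independent dummy coordinate.

On the event $X_1\ge0$, the projection of $W$ has sub-probability density at least $1/(C\sigma^2)$ on the disc of radius $3\sigma$. Consider the rectangle centred at the projection of $z$, with half-sides $|z_1|$ along the first axis and $\sigma$ along the other. It lies in this disc and in $\{w_1\le0\}$. By central symmetry, half of it lies in the half-space. So (23) gives
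$$|z_1|\le Cc|z|^2.$$

Thus $H$ contains the ball of radius $\rho_0=1/(2Cc)$ that is tangent to the supporting hyperplane at the origin. This holds at every boundary point. A point of $H$ within distance $\rho_0$ of the boundary lies in the ball attached to its nearest boundary point. Any other point of $H$ is the centre of a ball of radius $\rho_0$ inside $H$. Hence $\rho(H)\ge\rho_0$.

Finally, a ball of radius $\rho$ in this position is contained in $\{w_1\le-|w_\perp|^2/(2\rho)\}$. The vector $W_\perp$ is independent of $(X_1,W_1)$, and $E|W_\perp|^2=2(k-1)\sigma^2$. On the event $X_1\ge0$, the sub-probability density of $W_1$ at $0$ is $1/(4\sqrt\pi\sigma)$. Divide (23) by $\sigma$ and let $\sigma\to0$. Fatou's lemma gives $(k-1)/(4\sqrt\pi\rho)\le c/2$. □

For example, when $k\ge2$, no finite $c$ calibrates a cube or an orthant. For a ball of radius $\rho$, which is the hypothesis in Stein's example, the least value of $c$ is of order exactly $k/\rho$.

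## 6. Comparison with Other Prior Near-Ignorance Models

In the model of Section 5, every kernel $\exp(\ell^Tw)$ gives a normal posterior with covariance $\sigma^2\mathrm{Id}$. The upper probability of a bounded $H$ under the conjugate set of [9] is therefore at most $\operatorname{vol}(H)(2\pi\sigma^2)^{-k/2}$, whatever the range of $\ell$. For large $\sigma$, a true bounded hypothesis is then rejected with certainty.

It is noted in [9, Sec. 7.4] that the bounded derivative model is expected to be more conservative than the conjugate set, and is harder to compute. Theorem 4.4 shows what the additional priors provide. Its proof uses only the finite-dimensional subfamily
$$\pi(w)\propto\exp\{\ell^Tw-\kappa\,\omega(\Lambda(w-z))-18\Lambda|w-z|\},\qquad|\ell|<\kappa\Lambda,\quad z\in\mathbb R^k,$$
with $\kappa$ and $\omega$ as in Step 0. The theorem therefore holds for every set of priors that contains this family.

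## 7. Conclusions

For the exponential families of Section 3, one translation-invariant set of proper priors is near-ignorant, learns at the usual rate, and is calibrated in finite samples wherever the model is $\Lambda$-regular and the hypothesis has curvature at most $\Lambda$. The set does not depend on the level $\alpha<1/2$, and under i.i.d. sampling it does not depend on the sample size. A value of $c$ of order $k\Lambda$ is sufficient, and in general it is necessary.

Three questions remain open. The first is a usable numerical value of $C_*$, since our proof would give a very large one. The second is whether the conjugate set of [9] is already calibrated for linear functions of the mean. The third is the extension to families whose natural parameter space is not $\mathbb R^k$, such as the normal family with unknown variance.
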